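\documentclass[letterpaper,12pt]{article}
\usepackage{natbib,amsmath,amssymb,float,algorithm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\tp}{^{\rm T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\bh}{\widehat\beta}
\newcommand{\bt}{\widetilde\beta}
\newcommand{\bc}{\breve\beta}
\newcommand{\ph}{\widehat\psi}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\sumN}{\sum_{i=1}^N}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Subsampling for quantile regression with many covariates: intervals valid for every data set and nearly optimal designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

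\begin{abstract}
We ask how accurately $n$ subsampled rows can certify one coefficient of a quantile regression fitted to $N$ rows and $p$ covariates. We construct an interval that covers the full data coefficient with a prescribed probability for every data set, at finite sample sizes. Its sampling probabilities are the variance-minimizing ones, increased on a thin band around a pilot fit. In a linear quantile model with independent rows, sub-Gaussian covariates and a Lipschitz error density, and for $p\ll n\ll N$, its length is at most $n^{-1/2}+p/n+(p/n)^{1/4}(p/N)^{1/2}$. All rates here are up to powers of $\log N$. We prove a matching lower bound for all adaptive schemes in which the weight of a row may depend on its response but only the drawn responses are observed. If a response can change a weight by at most a bounded factor, as in A- and L-optimal subsampling, no valid interval improves on $n^{-1/2}+(p/n)^{3/4}$. Thus, when $N\ge n^{3/2}$, oversampling small residuals reduces the subsample size needed for a valid root-$n$ interval from about $p^3$ to about $p^2$. Above that size our interval is asymptotically as short as the Wald interval under the variance-minimizing probabilities. Our method for finding its end points takes time exponential in $p$. A companion point estimator takes polynomial time and is nearly minimax when $N\ge n^{3/2}$.
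\end{abstract}

\section{Introduction}\label{sec:intro}

Quantile regression describes how covariates affect any chosen part of the response distribution \citep{Koenker}. With massive data it raises two difficulties. The fit is a large linear program, and the usual standard errors involve conditional densities of the response, which are hard to estimate when there are many covariates.

Subsampling addresses the first difficulty by analyzing $n$ of the $N$ rows. Rows can be selected by leverage scores \citep{MMY}, by deterministic rules \citep{WYS}, or with probabilities that minimize an asymptotic variance \citep{WZM,TB}. \citet{WM} found the variance-minimizing probabilities for quantile regression. These depend on a response only through the sign of its residual. They addressed the second difficulty by repeating the subsampling, which gives standard errors without density estimation. Their approach has been extended to other types of data; see, for example, \citet{YLN} and \citet{LZY}.

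The theory of \citet{WM} is asymptotic, assumes a correct model, and keeps the dimension $p$ fixed. A user who replaces the full data fit by a subsample fit would like an error bar that is right for the data set at hand. Row sampling algorithms have guarantees for every data set, but these concern the value of the objective function \citep{YMM,LWYZ}. The finite sample regions of \citet{CHJ} assume a correct model, and projecting them on one coefficient loses a factor of order $p^{1/2}$. There is also the question of whether probabilities that minimize a first order variance remain optimal when $p$ grows and the analysis of the subsample is unrestricted.

In this paper we construct an interval that covers a full data coefficient for every data set (Theorem~\ref{thm:valid}). We measure its length on independent data from a regular linear quantile model, with $n/p$ and $N/n$ exceeding every power of $\log N$ (Theorem~\ref{thm:upper}). We then prove a matching lower bound for adaptive schemes that observe only the responses they draw (Theorem~\ref{thm:lower}). For $N\ge n^{3/2}$ the conclusions are as follows, up to powers of $\log N$.
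\begin{center}
\begin{tabular}{lcc}\hline
Effect of a response on its weight & Shortest valid interval & Root-$n$ length needs\\\hline
bounded factor & $n^{-1/2}+(p/n)^{3/4}$ & $n\gtrsim p^3$\\
unrestricted & $n^{-1/2}+p/n$ & $n\gtrsim p^2$\\\hline
\end{tabular}
\end{center}
The lower bound in the first line applies to uniform, leverage, A-optimal and L-optimal subsampling, however the subsample is analyzed. The second line is attained by spending a vanishing fraction of the draws on rows with very small pilot residuals. These rows contribute nothing to the first order variance, so variance minimization does not favor them. The same design gives a point estimator that is computable in polynomial time and asymptotically normal for $p$ up to about $n^{1/2}$. For comparison, the conditions for an independent sample of size $n$ are about $p^3\ll n$ for the usual estimator \citep{HS} and $p^{8/3}\ll n$ for a smoothed one \citep{HPTZ}.

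Several ingredients have earlier sources. Inverting a score test within a preliminary confidence set goes back to \citet{BB}; see also \citet{CZ}. \citet{PK} single out a band around a pilot fit to speed up the linear program. Bounding the length of an interval at a favorable law by means of a nearby mixture is a standard strategy \citep{CG}. Our mixture hides a periodic signal along a random direction, as in \citet{BRST} and \citet{DKR}. We also use an adaptive form of Gaussian cloning \citep{BBH}, and the principle that limited independence combined with noise resembles full independence \citep{HLV}. The main obstacle in the lower bound is that every draw can depend on all $N$ responses. We remove it by showing that, for the laws we construct, $n$ such draws can be simulated by inspecting $n\log^3N$ rows.

Divide and conquer methods and multi-round aggregation are another approach to massive data \citep{VCC,CLZ}. They pass summaries of all the responses to the analyst, so they are not subsampling schemes in our sense, and our lower bound does not apply to them.

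\section{Problem statement}\label{sec:problem}

\subsection{Full data estimation}
The data are $(x_i,y_i)\in\R^p\times\R$, $i=1,\dots,N$. Fix $\tau\in(0,1)$ and put
\[
\psi(r)=\tau-I(r<0),\qquad \rho_\tau(r)=r\psi(r),\qquad \kappa=\min(\tau,1-\tau),\qquad L=\log N .
\]
A full data estimator $\bh$ is a minimizer of $\sumN\rho_\tau(y_i-x_i\tp b)$. We call $(\psi_i)$ a \emph{score at $b$} if $\psi_i=\psi(y_i-x_i\tp b)$ for rows with nonzero residual and $\psi_i\in[\tau-1,\tau]$ for the other rows. By convexity, $\bh$ is a minimizer if and only if some score $(\ph_i)$ at $\bh$ satisfies
\begin{equation}\label{eq:foc}
\sumN x_i\ph_i=0 .
\end{equation}
The target is $a\tp\bh$ for a given unit vector $a$.

\subsection{Subsampling schemes}
A \emph{scheme} knows all the covariates, may randomize, and makes $n$ draws. Before each draw it chooses functions $h_1,\dots,h_N:\R\to[0,\infty)$, which may depend on everything it has seen. It then receives $(i,y_i)$ with probability
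\[
\pi_i=\frac{h_i(y_i)}{\sum_{j=1}^Nh_j(y_j)} .
\]
If all weights vanish, it is told so. It learns nothing else about the responses. In particular the denominator is not revealed, since one exact sum could encode the whole data set. Inverse probability weighted fits do not need the denominator.

This definition covers sampling with and without replacement, any number of pilot stages, and deterministic selection on the covariates. It also covers Poisson sampling with inclusion probabilities $\pi_i(y)$: take $h_i(y)=I\{U_i\le\pi_i(y)\}$ for the rows not yet drawn, with independent uniform marks $U_i$.

For $K\ge1$, a scheme is \emph{$K$-bounded} if $\sup_yh_i(y)\le K\inf_yh_i(y)$ for every row and every draw. The value $K=\infty$ means no restriction. Schemes whose weights ignore the undrawn responses are $1$-bounded. The L-optimal weights of \citet{WM} are $|\psi(y-x_i\tp\bt)|\,\|x_i\|$, where $\bt$ is a pilot estimate. They are $\kappa^{-1}$-bounded, and so are the A-optimal weights.

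An interval $\I$ computed by a scheme is \emph{valid} if
\begin{equation}\label{eq:valid}
\Pr(a\tp\bh\in\I)\ge1-\alpha\quad\text{for every data set and every minimizer }\bh .
\end{equation}
The probability refers to the sampling alone, and $\alpha\in(0,1/2)$ is fixed.

\subsection{Model}
Validity involves no model. To compare the lengths $|\I|$ of valid intervals we use the following one. The law of the data, $a$, $p$ and $n$ may vary with $N$, while the constant $A$ is fixed.

\begin{assumption}\label{asp:model}
The rows are independent copies of $(x,y)$, where $y=x\tp\beta+\eps$ and $\Pr(\eps<0\mid x)=\tau$.
\begin{enumerate}
\item[(a)] For every unit vector $u$, $\E\exp\{(u\tp x)^2/A^2\}\le2$ and $\E(u\tp x)^2\ge1/A$.
\item[(b)] Given $x$, the error has a density $f(t\mid x)\le A$, and $f(t\mid x)\ge1/A$ for $|t|\le1/A$.
\item[(c)] $|f(t\mid x)-f(0\mid x)|\le\Lambda|t|$ for all $t$ and $x$.
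\end{enumerate}
\end{assumption}

\begin{assumption}\label{asp:size}
As $N\to\infty$, both $n/p$ and $N/n$ grow faster than every power of $L$.
\end{assumption}

Let $D=\E\{f(0\mid x)xx\tp\}$, and define
\begin{equation}\label{eq:rate}
\sigma_a=2\tau(1-\tau)\,\E|a\tp D^{-1}x|,\qquad
\Delta_K=\frac pn+\Big(\frac pn\Big)^{1/4}\Big\{\frac{p}{\min(N,Kn)}\Big\}^{1/2}.
\end{equation}
For fixed $p$, Theorem 1 of \citet{WM} and the Cauchy--Schwarz inequality show that $\sigma_a^2/n$ is the smallest asymptotic variance of their weighted estimator of $a\tp\beta$. It is attained by $\pi_i\propto|\psi(\eps_i)|\,|a\tp D^{-1}x_i|$.

\section{Subsampling based inference}\label{sec:upper}

\subsection{The interval and its coverage}
Equation \eqref{eq:foc} gives $\sumN v\tp x_i\ph_i=0$ for every vector $v$. If rows were drawn with weights $|v\tp x_i|\,|\ph_i|$, the weighted terms of this sum would be independent fair signs, whatever the data. A candidate value of $\bh$ could then be checked by a sign test. Algorithm~\ref{alg} uses weights of nearly this form and inverts the test over a preliminary confidence set.

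The algorithm has a parameter $k\ge1$, the extra weight given to small residuals. Put
\[
n_0=\lceil n/L\rceil,\qquad n_1=n-2n_0,\qquad w=L^2(p/n)^{1/2}.
\]
We write $X$ for the $N\times p$ design matrix, and $\sum^{(j)}$ for a sum over the draws of Step $j$, counted with multiplicity. All draws are with replacement.

\begin{algorithm}[H]
\caption{Subsampling with extra weight on small residuals}\label{alg}
\begin{itemize}
\item \textbf{Step 1:} Draw $n_0$ rows uniformly, and let $\bt$ minimize $\sum^{(1)}\rho_\tau(y_i-x_i\tp b)$. Let $\C$ be the set of $b$ at which some score satisfies
\[
\Big\|{\sum}^{(1)}x_i\psi_i\Big\|^2\le\frac{4Ln_0}{\alpha N}\sumN\|x_i\|^2 .
\]
Define the band $\B=\{i:|y_i-x_i\tp\bt|\le w\}$.
\item \textbf{Step 2:} Draw $n_0$ rows with weights $1+kI(i\in\B)$. Put $S=\sum^{(2)}x_ix_i\tp I(i\in\B)$ and $v=S^{-1}a/\|S^{-1}a\|$. If $S$ is singular, return $\I=\R$ and $\bc=\bt$.
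\item \textbf{Step 3:} Draw $n_1$ rows with weights
\begin{equation}\label{eq:weights}
h_i=|v\tp x_i|\,\big\{|\psi(y_i-x_i\tp\bt)|+kI(i\in\B)\big\}.
\end{equation}
For a score at $b$, put $T(b)=\sum^{(3)}v\tp x_i\psi_i/h_i$.
\item \textbf{Step 4:} Compute
\[
e=\frac{\|Xv\|\sup_{b\in\C}\|X(b-\bt)\|}{\kappa^2w\sumN|v\tp x_i|},\qquad
t_\alpha=\Phi^{-1}\Big(1-\frac\alpha2+\frac{\alpha}{2L}\Big)\{n_1(1+e)\}^{1/2}+\frac{2L}{\alpha\kappa}.
\]
Let $\I$ be the smallest closed interval that contains $a\tp b$ for every $b\in\C$ at which some score has $|T(b)|\le t_\alpha$. Let $\bc$ minimize $\sum^{(3)}\rho_\tau(y_i-x_i\tp b)/h_i$ on the line $\{\bt+tv:t\in\R\}$. Return $\I$ and the estimate $a\tp\bc$.
\end{itemize}
\end{algorithm}

The algorithm is a $(2k/\kappa)$-bounded scheme with at most $n$ draws. The matrix $S$ is proportional to a subsample version of the kernel matrix of \citet{Powell}. Its scale is never used, and its quality has no effect on coverage.

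\begin{theorem}\label{thm:valid}
If $N\ge3$, $n_1\ge1$ and $k\ge1$, then the interval of Algorithm~\ref{alg} satisfies \eqref{eq:valid}.
\end{theorem}

Thus the data may be discrete, serially dependent or far from any linear model, and the minimizer need not be unique.

\subsection{Asymptotic length and the point estimator}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{asp:model} and \ref{asp:size} hold with $\Lambda\le A$, and that $1\le k\le1/(wL)$. Then
\begin{align}
|\I|&\le\{2\Phi^{-1}(1-\alpha/2)+o_P(1)\}\,\sigma_an^{-1/2}+O_P(L^3\Delta_k),\label{eq:length}\\
a\tp(\bc-\bh)&=\sigma_an^{-1/2}Z_N+O_P(L^3\Delta_k),\label{eq:estimator}
\end{align}
where $Z_N\to\Nor(0,1)$ in distribution. For $k=1/(wL)$ we have $\Delta_k\le2L^{3/2}\Delta_\infty$.
\end{theorem}

\begin{remark}
The role of the band can be seen from the orders of magnitude, ignoring logarithms. The pilot locates $\bh$ within distance $\nu=(p/n)^{1/2}$, and $T(b)$ must be controlled over that whole ball. A fraction $\nu$ of the rows change sign between two points of the ball. With $k=1$ they make $T(b)/n$ fluctuate by $(\nu p/n)^{1/2}=(p/n)^{3/4}$. Drawing them $k$ times as often divides this by $k^{1/2}$ and uses a fraction $k\nu$ of the draws. So $k$ can be almost $1/\nu$ at no first order cost.
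\end{remark}

\begin{remark}
The estimate $a\tp\bc$ requires the pilot fit, $O(Np)$ operations for the weights, the solution of one linear system, and one weighted quantile. The interval also uses $X\tp X$. Its end points can be found by enumerating the faces of the arrangement of the drawn hyperplanes, in $n^{O(p)}$ operations. We do not claim an implementation of the interval that is polynomial in $p$. We have not tried to minimize the powers of $L$.
\end{remark}

\section{Lower bounds for all subsampling schemes}\label{sec:lower}

The lower bound for intervals holds in a very regular model. Let $x=(s,z\tp)\tp$, where $s$ is a fair sign and $z\sim\Nor(0,I_{p-1})$. Let $\eps$ be normal with variance one and $\tau$th quantile zero, and let $s$, $z$ and $\eps$ be independent. Write $P^0_\theta$ for the law of the data when $y=z\tp\theta+\eps$. The target is the coefficient $\bh_1$ of $s$.

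\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{asp:size} holds.
\begin{enumerate}
\item[(a)] Let $K\in[1,\infty]$, possibly depending on $N$, and let $\I$ be a valid interval for $\bh_1$ computed by a $K$-bounded scheme. There are vectors $\theta=\theta_N$ with $\|\theta\|\le1$ such that
\[
P^0_\theta\big\{|\I|\ge L^{-13}(n^{-1/2}+\Delta_K)\big\}\ge1-2\alpha-o(1).
\]
\item[(b)] Let $N\ge n^{3/2}$, and let $A$ exceed a constant that depends only on $\tau$. For every estimator $\bar\beta_1$ computed by any scheme, there are laws satisfying Assumption~\ref{asp:model} with $\Lambda\le A$ under which
\[
\Pr\big\{|\bar\beta_1-\bh_1|\ge L^{-13}(n^{-1/2}+p/n)\big\}\ge1/2-o(1).
\]
The same holds with the population coefficient $\beta_1$ in place of $\bh_1$.
\end{enumerate}
\end{theorem}

Taking $k=\min\{\kappa K/2,1/(wL)\}$ in Algorithm~\ref{alg} and combining the three theorems gives the following.

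\begin{corollary}\label{cor}
Suppose that Assumption~\ref{asp:size} holds, and measure length in the worst case over Assumption~\ref{asp:model} with $\Lambda\le A$ and $A$ large. For every $K\in[2/\kappa,\infty]$, the shortest valid interval from a $K$-bounded scheme has length $n^{-1/2}+\Delta_K$, up to powers of $L$. This is $n^{-1/2}+(p/n)^{3/4}$ for fixed $K$, and $n^{-1/2}+p/n$ for $K=\infty$ and $N\ge n^{3/2}$.

If $N\ge n^{3/2}$ and $n\ge p^2L^{10}$, then Algorithm~\ref{alg} with $k=1/(wL)$ satisfies
\[
n^{1/2}|\I|/\sigma_a\le2\Phi^{-1}(1-\alpha/2)+o_P(1),\qquad
n^{1/2}a\tp(\bc-\bh)/\sigma_a\to\Nor(0,1)\ \text{ in distribution.}
\]
\end{corollary}

\begin{remark}
Take $p=n^{2/5}$ and $N=n^2$. Algorithm~\ref{alg} gives a valid interval of length of order $n^{-1/2}$. Any valid interval based on an A- or L-optimal subsample has length at least $n^{-9/20}$ in the sense of Theorem~\ref{thm:lower}(a), up to logarithms. Repeated subsampling is covered by letting $n$ be the total number of draws. Part (b) shows that the limit $p\approx n^{1/2}$ remains even if validity is dropped and the model is taken for granted.
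\end{remark}

\newpage
\begin{center}\Large Supplementary material\end{center}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{section}{0}\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thesubsection}{S.\arabic{section}-\arabic{subsection}}

\section{Proofs of theorems}

The positive constants $c$ and $C$ may change from line to line. They depend on $A$, $\tau$, $\alpha$ and previously fixed constants, but not on $N$, $n$, $p$, $k$, $K$ or $\Lambda$. We abbreviate ``with probability approaching one'' to w.p.a.1.

\subsection{Proof of Theorem~\ref{thm:valid}}
Fix the data, a minimizer $\bh$ and a score $(\ph_i)$ satisfying \eqref{eq:foc}. The terms of $\sum^{(1)}x_i\ph_i$ are independent, have mean zero, and have second moment at most $N^{-1}\sumN\|x_i\|^2$. Markov's inequality gives $\Pr(\bh\notin\C)\le\alpha/(4L)$.

Condition on Steps 1 and 2. We may suppose that $\bh\in\C$, that $S$ is nonsingular, so that $Xv\ne0$, and that $e<\infty$. Put $\zeta_i=v\tp x_i\ph_i/h_i$ and $\widehat T=\sum^{(3)}\zeta_i$. A row has $h_i=0$ only if $v\tp x_i=0$. Hence the terms of $\widehat T$ have mean zero by \eqref{eq:foc}. They are independent and bounded by $1/\kappa$.

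If $i\in\B$, then $|\zeta_i|\le1$ because $k\ge1$. If $i\notin\B$ and $|x_i\tp(\bh-\bt)|\le w$, then the residuals at $\bh$ and $\bt$ have the same nonzero sign, and $|\zeta_i|=1$. Since $h_i\ge\kappa|v\tp x_i|$, the remaining rows contribute at most
\[
\frac{\sumN|v\tp x_i|\,I\{|x_i\tp(\bh-\bt)|>w\}}{\kappa^2\sumN|v\tp x_i|}
\le\frac{\|Xv\|\,\|X(\bh-\bt)\|}{\kappa^2w\sumN|v\tp x_i|}\le e
\]
to the second moment of one term. So $\widehat T$ has variance $V\le n_1(1+e)$.

For independent centered variables with total variance $V>0$, the $L^1$ Wasserstein distance between their sum and $\Nor(0,V)$ is at most the sum of their third absolute moments divided by $V$ \citep{Goldstein}. Here this is at most $1/\kappa$. We can therefore couple $\widehat T$ with $G\sim\Nor(0,V)$ so that $\E|\widehat T-G|\le1/\kappa$; this is trivial if $V=0$. It follows that
\[
\Pr(|\widehat T|>t_\alpha)\le(\alpha-\alpha/L)+\alpha/(2L).
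\]
If $\bh\in\C$ and $|\widehat T|\le t_\alpha$, then $a\tp\bh\in\I$. The two failure probabilities add to less than $\alpha$. \hfill$\square$

\subsection{Three lemmas}
In this subsection Assumptions \ref{asp:model} and \ref{asp:size} hold, with $\Lambda$ arbitrary. Write $P$ for the law of a row and $P_N$ for the empirical law. Let $\mathcal W$ be the family of intersections of at most three open or closed half-spaces in $\R^{p+1}$.

\begin{lemma}\label{lem:unif}
(i) W.p.a.1, every set $J$ of rows satisfies $\|\sum_{i\in J}x_ix_i\tp\|\le C(|J|L+p)$. On this event, for fixed $c>0$ and all unit vectors $u$ and $v$, the set $J=\{i:|u\tp x_i|>cL\}$ satisfies $|J|\le Cp/L^2$ and $\sum_{i\in J}|v\tp x_i|^j\le Cp$ for $j=0,1,2$.

(ii) Let $r\ge pL^2/N$ be nonrandom. W.p.a.1, for $j=0,1,2$, all unit vectors $u$, and all $W\in\mathcal W$ with $P(W)\le r$,
\[
\big|(P_N-P)\{(u\tp x)^jI_W\}\big|\le L^{j+1}(pr/N)^{1/2}.
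\]
\end{lemma}

\noindent\emph{Proof.} (i) For fixed $u$ and $J$, $\Pr\{\sum_{i\in J}(u\tp x_i)^2>A^2t\}\le2^{|J|}\exp(-t)$. Take a union bound over a $1/4$-net of the sphere with at most $9^p$ points, and over the at most $N^{|J|}$ sets of each size. This proves the first claim. For the particular set $J$ it gives $c^2L^2|J|\le C(|J|L+p)$, so $|J|\le Cp/L^2$. The case $j=2$ follows from the first claim, and $j=1$ from the Cauchy--Schwarz inequality.

(ii) We may take $r\le1$. If a VC-subgraph class of dimension $V$ is bounded by $U$ and has second moments at most $U^2r$, then
\[
\E\sup_g|(P_N-P)g|\le CU\big[\{Vr\log(C/r)/N\}^{1/2}+V\log(C/r)/N\big]
\]
\citep[Corollary 5.1]{CCK}. Apply this to the functions $(u\tp x)^jI(|u\tp x|\le L)I_W$, with $U=L^j$. Their subgraphs are described by a bounded number of polynomial inequalities of degree at most two in $O(p)$ parameters, so $V\le Cp$ \citep{GJ}. The expectation is at most $CL^{j+1/2}(pr/N)^{1/2}$, and Markov's inequality applies. Removing the truncation changes the empirical mean by at most $Cp/N$, by (i), and the population mean by at most $C\exp(-cL^2)$. \hfill$\square$

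\medskip
Taking $r=1$ shows that the eigenvalues of $X\tp X/N$ lie in $[c,C]$ w.p.a.1. The eigenvalues of $D$ lie in such a range by assumption. The Paley--Zygmund inequality gives $\Pr(|u\tp x|\ge c)\ge c$ for every unit vector $u$. Hence $\E|u\tp x|$ and $\sigma_a$ lie in $[c,C]$ as well.

\begin{lemma}\label{lem:local}
Let $\sum'$ run either over all $m=N$ rows or over $m=n_0$ uniform draws. For every constant $C_1$ there is a constant $C_2$ such that, w.p.a.1, every $b$ with a score satisfying $\|\sum'x_i\psi_i\|^2\le C_1mpL$ has $\|b-\beta\|\le C_2(pL/m)^{1/2}$.
\end{lemma}

\noindent\emph{Proof.} Put $R=C_2(pL/m)^{1/2}$, which tends to zero. For every unit vector $u$ there is a sign $s$ for which the set
\[
W_u=\{su\tp x\ge c,\ 0<s\eps<cR\}
\]
has probability between $c'R$ and $CR$. The constants do not depend on $C_2$. By Lemma~\ref{lem:unif}(ii), $P_N(W_u)\ge c'R/2$ for all $u$, w.p.a.1. These sets cut out at most $N^{Cp}$ subsets of the data, and $mR/(pL)\to\infty$. So in the subsample case Chernoff's inequality and a union bound apply. In both cases, w.p.a.1 each $W_u$ contains at least $c'mR/4$ of the terms of $\sum'$.

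Let $b=\beta+tu$ with $t>R$. By monotonicity of $\psi$, each term of $\sum'u\tp x_i\{\psi(\eps_i)-\psi_i\}$ is nonnegative. Terms in $W_u$ equal $|u\tp x_i|\ge c$. Moreover $\E\|\sum'x_i\psi(\eps_i)\|^2\le Cmp$, so the squared norm is at most $mpL$ w.p.a.1. Therefore
\[
\Big\|{\sum}'x_i\psi_i\Big\|\ge cc'mR/4-(mpL)^{1/2}.
\]
The right side exceeds $(C_1mpL)^{1/2}$ when $C_2$ is large. \hfill$\square$

\begin{lemma}\label{lem:linear}
Let $r\ge C(pL/N)^{1/2}$ be nonrandom, with $C$ large. W.p.a.1, for all $b$ with $\|b-\beta\|\le r$ and all scores at $b$,
\begin{equation}\label{eq:linear}
\Big\|\frac1N\sumN x_i\psi_i+D(b-\bh)\Big\|\le C\{L^2(pr/N)^{1/2}+\Lambda r^2\}.
\end{equation}
In addition,
\begin{equation}\label{eq:bahadur}
a\tp(\bh-\beta)=O_P\{N^{-1/2}+L^3(p/N)^{3/4}+\Lambda pL/N\}.
\end{equation}
\end{lemma}

\noindent\emph{Proof.} With $t=x\tp(b-\beta)$ we have $\psi(\eps)-\psi(\eps-t)=I(0\le\eps<t)-I(t\le\eps<0)$. Both sets belong to $\mathcal W$ and have probability at most $Cr$. By Assumption~\ref{asp:model}(c), the mean of $x\{\psi(\eps)-\psi(\eps-t)\}$ is within $C\Lambda r^2$ of $D(b-\beta)$. Almost surely no $b$ gives more than $p$ zero residuals. By Lemma~\ref{lem:unif}(i), the choice of score on those rows changes $N^{-1}\sum x_i\psi_i$ by at most $CpL/N$. Lemma~\ref{lem:unif}(ii) with $j=1$ now gives
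\[
\Big\|\frac1N\sumN x_i\psi_i-\frac1N\sumN x_i\psi(\eps_i)+D(b-\beta)\Big\|\le C\{L^2(pr/N)^{1/2}+\Lambda r^2\}.
\]
By Lemma~\ref{lem:local} this applies to $b=\bh$, where the first sum vanishes. Subtracting the two instances proves \eqref{eq:linear}. For \eqref{eq:bahadur}, take $b=\bh$ and $r=C(pL/N)^{1/2}$, and note that $N^{-1}\sum a\tp D^{-1}x_i\psi(\eps_i)$ has mean zero and variance at most $C/N$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}
Put $\nu=(p/n)^{1/2}$, so that $w=L^2\nu$. Each of $\nu^2$, $\nu^{3/2}k^{-1/2}$ and $(\nu p/N)^{1/2}$ is at most $\Delta_k$, and $\Delta_k\le2\nu^{3/2}$. If $k=1/(wL)$, then $\nu^{3/2}k^{-1/2}=L^{3/2}p/n$, which proves the last claim of the theorem. The bounds below hold w.p.a.1.

By Lemma~\ref{lem:local}, the set $\C$ lies within distance $CL\nu$ of $\beta$. So do $\bh$ and $\bt$, the latter because $\bt\in\C$. We work in the ball $\|b-\beta\|\le R=C_3L\nu$, where $C_3$ is a sufficiently large constant.

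\emph{The direction $v$.} For any $b$ in the ball, Assumption~\ref{asp:model} shows that the slab $W=\{|y-x\tp b|\le w\}$ has $cw\le P(W)\le Cw$ and $\|(2w)^{-1}P(xx\tp I_W)-D\|\le Cw$. Lemma~\ref{lem:unif}(ii) is uniform over these slabs, so
\[
cNw\le|\B|\le CNw,\qquad
\Big\|\frac1{2wN}\sum_{i\in\B}x_ix_i\tp-D\Big\|\le Cw+CL^3\Big(\frac p{Nw}\Big)^{1/2}=o(1).
\]
Since $kw\le1/L$, the number $m$ of Step 2 draws that fall in $\B$ is at least $cn_0kw\ge cnkL\nu$. Given $m$, these draws are independent and uniform on $\B$. Lemma~\ref{lem:unif}(i) gives $\max_i\|x_i\|^2\le CpL$. By the matrix Bernstein inequality \citep{Tropp}, $S/m$ is within $CL(p/m)^{1/2}$ of its conditional mean in operator norm. Thus a positive multiple of $S$ is within $C\eta$ of $D$, where
\[
\eta=w+L^3\{p/(Nw)\}^{1/2}+(L\nu/k)^{1/2}=o(1).
\]
Consequently, with $v_*=D^{-1}a/\|D^{-1}a\|$,
\begin{equation}\label{eq:v}
\|v-v_*\|\le C\eta,\qquad R\eta\le CL^3\Delta_k .
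\end{equation}

\emph{The weights.} The Cauchy--Schwarz inequality gives $\sum_{i\in\B}|v\tp x_i|\le CNw$. So the band contributes at most $Ckw\le C/L$ to $\bar h=N^{-1}\sumN h_i$. Apply Lemma~\ref{lem:unif}(ii), with $j=1$ and $r=1$, to the four sets defined by the signs of $v\tp x$ and $y-x\tp\bt$. Together with \eqref{eq:v} and $\|\bt-\beta\|\to0$, this gives
\[
\bar h=2\tau(1-\tau)\E|v_*\tp x|+o(1),\qquad
\bar\sigma:=\bar h\,\|D^{-1}a\|=\sigma_a+o(1).
\]
It also gives $\sumN|v\tp x_i|\ge cN$. Hence $e\le CR/w\le C/L$, and
\begin{equation}\label{eq:crit}
t_\alpha/n_1=\{\Phi^{-1}(1-\alpha/2)+o(1)\}n^{-1/2}.
\end{equation}

\emph{The increments of $T$.} Condition on the data and on Steps 1 and 2. Let $\widehat T$ be as in the proof of Theorem~\ref{thm:valid}. For a score at a point $b$ of the ball,
\[
T(b)-\widehat T={\sum}^{(3)}\xi_i,\qquad \xi_i=v\tp x_i(\psi_i-\ph_i)/h_i,\qquad|\xi_i|\le1/\kappa .
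\]
One draw has mean $(N\bar h)^{-1}\sumN v\tp x_i\psi_i$. On the band $|\xi_i|\le1/k$, and the band has sampling probability at most $Ckw$. Outside the band $\xi_i=0$, unless $|x_i\tp(b-\bt)|$ or $|x_i\tp(\bh-\bt)|$ exceeds $w$. Since $w/R=L/C_3$, Lemma~\ref{lem:unif}(i) shows that such rows have total sampling probability at most $Cp/N$. So one draw has second moment at most $C(w/k+p/N)$.

There are at most $(CN)^p$ patterns of residual signs. Each has at most $p$ zeros, and the centered sum is affine in the scores of those rows. It is therefore enough to consider $(2CN)^p$ score vectors. Bernstein's inequality and a union bound give, uniformly over the ball,
\[
\Big|\frac{T(b)-\widehat T}{n_1}-\frac1{N\bar h}\sumN v\tp x_i\psi_i\Big|
\le C\Big\{\frac{pL}n\Big(\frac wk+\frac pN\Big)\Big\}^{1/2}+\frac{CpL}n\le CL^{3/2}\Delta_k .
\]
By \eqref{eq:linear} with $r=R$, and by \eqref{eq:v},
\[
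\frac1N\sumN v\tp x_i\psi_i=-v_*\tp D(b-\bh)+O(L^3\Delta_k)=-\frac{a\tp(b-\bh)}{\|D^{-1}a\|}+O(L^3\Delta_k).
\]
Combining the last two displays, we have, uniformly over the ball and the scores,
\begin{equation}\label{eq:key}
a\tp(b-\bh)=\bar\sigma\{\widehat T-T(b)\}/n_1+O(L^3\Delta_k).
\end{equation}

\emph{Conclusion.} Equations \eqref{eq:crit} and \eqref{eq:key} prove \eqref{eq:length}. The terms of $\widehat T$ are bounded and centered, and they have absolute value one except with probability $O(1/L)$. Thus $n_1^{-1/2}\widehat T\to\Nor(0,1)$ in distribution.

Finally, $a\tp v\ge c$, while $\widehat T/n_1$ and $L^3\Delta_k$ are $o_P(L\nu)$. Choose $t_0=C'L\nu$ with $C'$ large, and then $C_3$ so large that $\bt\pm t_0v$ lie in the ball. By \eqref{eq:key}, $T(\bt+t_0v)<0<T(\bt-t_0v)$ for all scores. The values of $-T(\bt+tv)$ form the subdifferential of the convex function minimized in Step 4. So $\bc$ lies between these two points, and $T(\bc)=0$ for some score. Now \eqref{eq:key} gives \eqref{eq:estimator}. \hfill$\square$

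\subsection{Proof of Theorem~\ref{thm:lower}}
Put $M=\min(N,Kn)$ and $\delta=L^{-12}\max(n^{-1/2},\Delta_K)$. We shall construct a random vector $\theta$, with $\|\theta\|\le1$ w.p.a.1, and laws $P^1_\theta$ with two properties.
\begin{enumerate}
\item[(P1)] The laws $P^0_\theta$ and $P^1_\theta$ satisfy Assumption~\ref{asp:model}, with $A$ depending only on $\tau$ and with $\Lambda\le C(1+n\Delta_K/p)$. Their first coefficients are $\beta_1=0$ and $\beta_1=\delta$.
\item[(P2)] Let $\bar P^0$ and $\bar P^1$ be the mixtures over $\theta$. Every event $F$ determined by the output of a $K$-bounded scheme has $\bar P^1(F)-\bar P^0(F)\to0$.
\end{enumerate}

These properties imply the theorem. Since $(p/N)^{3/4}\le\Delta_K(n/N)^{1/4}$, equation \eqref{eq:bahadur}, (P1) and Assumption~\ref{asp:size} give $\bh_1-\beta_1=o_P(\delta)$ under both laws, uniformly in $\theta$. A valid interval therefore meets $(-\infty,\delta/4]$ with $\bar P^0$-probability at least $1-\alpha-o(1)$. It meets $[3\delta/4,\infty)$ with at least that probability under $\bar P^1$, and hence also under $\bar P^0$ by (P2). So $\bar P^0(|\I|\ge\delta/2)\ge1-2\alpha-o(1)$, and some value of $\theta$ gives (a).

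For (b) take $K=\infty$. When $N\ge n^{3/2}$ we have $p/n\le\Delta_\infty\le2p/n$, so $\Lambda$ is bounded. By (P2), $\bar P^0(\bar\beta_1\ge\delta/2)+\bar P^1(\bar\beta_1<\delta/2)\to1$. Under one of the two mixtures the error thus exceeds $\delta/4$ with probability at least $1/2-o(1)$, for either target.

We prove (P1) and (P2) first when $\Delta_K>n^{-1/2}$. Since $\Delta_K\le2(p/n)^{3/4}$, we then have $p\ge n^{1/3}/3$, so $d=p-1$ exceeds every power of $L$. Put
\[
\lambda=nL^{10},\qquad\varrho=(d/\lambda)^{1/2},\qquad H=L\varrho,\qquad\omega=L/\varrho,\qquad\theta\sim\Nor(0,I_d/\lambda).
\]
Then $\|\theta\|\le2\varrho$ w.p.a.1, $\delta\le H\le L^{-4}$, and $\omega\delta\le CL^{-6}(n/p)^{1/2}\Delta_K\to0$.

\medskip\noindent\emph{Step 1: the alternative law.}
Let $f_0$ and $F_0$ be the density and distribution function of the normal error. Let $\chi$ be the even function that equals one on $[-2H,2H]$, falls linearly to zero over a length $2\pi/\omega$ on each side, and then stays zero. Its integral is $\ell\le5H$. Each sloping part spans one period of $\sin(\omega y)$. Integration by parts therefore gives
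\begin{equation}\label{eq:parts}
\int\chi(y)\sin(\omega y-\vartheta)\,dy=0,\qquad
\int_{-\infty}^{u}\chi(y)\sin\{\omega(y-u)\}\,dy=-1/\omega,
\end{equation}
for every $\vartheta$ and every $|u|\le2H$.

Write $t=z\tp\theta$ and $\gamma(s)=\omega\{F_0(\delta s)-\tau\}$, so that $|\gamma(s)|\le\omega\delta$. Under $P^1_\theta$ the covariates are as under $P^0_\theta$. When $|t|\le H$, the conditional density of $y$ is
\begin{equation}\label{eq:alt}
f_0(y-t)+\gamma(s)\chi(y)\sin\{\omega(y-t-\delta s)\}.
\end{equation}
When $|t|>H$, it is $f_0(y-t-\delta s)$. By \eqref{eq:parts}, \eqref{eq:alt} is a density, and its distribution function at $t+\delta s$ equals $F_0(\delta s)-\gamma(s)/\omega=\tau$. So the conditional quantile is exactly $\delta s+z\tp\theta$. The perturbation tends to zero uniformly and has Lipschitz constant at most $C\omega^2\delta\le Cn\Delta_K/p$. This proves (P1).

\medskip\noindent\emph{Step 2: each response is chosen from a short list.}
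Put $\sigma=L^{-2}$. Let $q_g$ be the normal density with mean $g+\E\eps$ and variance $1-\sigma^2$, conditioned on $|y|\le L$. For $|g|\le1/L$ and large $N$, we have $q_0/3\le q_g\le3q_0$. With $c_0=f_0(0)/20$, the density $\widetilde q_g=(q_g-c_0\chi)/(1-c_0\ell)$ then satisfies $q_0/4\le\widetilde q_g\le4q_0$.

Given $\theta$ and the covariates, generate the responses independently as follows. A row is of type I with probability $c_0\ell$, and of type II otherwise.
\begin{itemize}
\item A type I row gets a uniform phase $\vartheta_i\in[0,2\pi)$, and two candidates $Y_i^{\pm}$ with densities $\chi(y)\{1\pm\sin(\omega y-\vartheta_i)\}/\ell$. A random sign $B_i$ selects the response. Its mean is zero under hypothesis 0. Under hypothesis 1 its mean is
\[
\mu_i=2c_0^{-1}\gamma(s_i)\cos\{\omega(z_i\tp\theta+\delta s_i)-\vartheta_i\},\qquad|\mu_i|\le\bar\mu:=2\omega\delta/c_0\to0 .
\]
\item A type II row gets $J=\lceil L^2\rceil$ independent candidates with density $q_0$. Draw $G_i\sim\Nor(z_i\tp\theta,\sigma^2)$, and let $g$ be $G_i$ clipped to $[-1/L,1/L]$. Examine the candidates in uniformly random order, accepting a candidate $Y$ with probability $\widetilde q_g(Y)/\{4q_0(Y)\}$. The response is the first one accepted, or the last one examined if none is accepted.
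\end{itemize}

The average of $\sin(\omega y-\vartheta)\cos(\omega u-\vartheta)$ over $\vartheta$ is $\sin\{\omega(y-u)\}/2$. So type I contributes $c_0\chi$ to the density of the response, plus the perturbation in \eqref{eq:alt} under hypothesis 1. Type II contributes $\E q_g-c_0\chi$, apart from the event of probability $(3/4)^J$ that nothing is accepted. Without the clipping and the conditioning on $|y|\le L$, $\E q_g(y)$ would equal $f_0(y-t)$. When $\|\theta\|\le2\varrho$, these modifications and the event $|t|>H$ affect a row with probability at most $C\exp(-cL^2)$. The generated data sets are therefore within $o(1)$ of $\bar P^0$ and $\bar P^1$ in total variation, and it is enough to prove (P2) for them.

Call the covariates, types, phases and candidates the \emph{public variables}. Their law depends on neither $\theta$ nor the hypothesis. Given these variables and $\theta$, the rows select their responses independently. Each candidate is selected with probability at least $1/4$ in type I, and at least $1/(16J)$ in type II. To \emph{open} a row means to obtain its $B_i$ or $G_i$ and carry out its selection.

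\medskip\noindent\emph{Step 3: the scheme can be run by opening few rows.}
Let $E_1,\dots,E_N$ be fresh independent standard exponential variables. A draw with weights $h_i$ can be realized as the row that minimizes $E_i/h_i(y_i)$. To find that row, list all pairs $(i,Y)$ with $h_i(Y)>0$. Here $Y$ ranges over the candidates if row $i$ is unopened, and $Y=y_i$ if it is open. Take a pair with the smallest value of $E_i/h_i(Y)$. If its row is open, that row is the draw. Otherwise open the row, delete its unselected candidates, and repeat. If the list is empty, all weights vanish.

Each opening confirms the leading pair, and so ends the draw, with conditional probability at least $1/(16J)$. Hence the expected number of openings in all $n$ draws is at most $16Jn$.

An opening of type I ends the draw with conditional probability at least $1/4$. It then delivers a row that has not been drawn before and whose response lies in the support of $\chi$. Let $Q$ be the number of distinct drawn rows with response in that support. The expected number of type I openings is thus at most $4\E Q$.

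Given $\theta$ and the covariates, the responses are independent, and each lies in the support of $\chi$ with probability at most $CH$. So $\E Q\le CNH$. For finite $K$, a draw can also be realized by rejection: propose row $i$ with probability proportional to $\sup_yh_i(y)$, look at $y_i$, and accept with probability $h_i(y_i)/\sup_yh_i(y)\ge1/K$. The expected total number of proposals is at most $Kn$. A row proposed for the first time has its response in the support of $\chi$ with conditional probability at most $CH$. The law of $Q$ does not depend on how draws are realized, so $\E Q\le CKnH$. In all cases $\E Q\le CML\varrho$.

By Markov's inequality, under either hypothesis the simulation w.p.a.1 opens at most $nL^3$ rows, of which at most
\[
m=L^3\min(n,M\varrho)
\]
are of type I. We halt it if it is about to exceed either limit. This changes probabilities by $o(1)$. Since $\varrho\le(p/n)^{1/2}$, the definition of $\Delta_K$ gives $m\Delta_K^2\le4L^3p^2/n$. Therefore
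\begin{equation}\label{eq:info}
m\bar\mu^2\le CL^{-12}(n/p)\,m\Delta_K^2\le CpL^{-9}.
\end{equation}

\medskip\noindent\emph{Step 4: one Gaussian vector supplies all the $G_i$.}
Put $j_0=\lfloor d/(8L)\rfloor$. W.p.a.1 the covariates satisfy
\begin{align}
\Big\|\sum_{i\in U}z_iz_i\tp\Big\|&<\lambda\sigma^2&&\text{for all sets $U$ with }|U|\le nL^3,\label{eq:gram}\\
\Big\|\sum_{i\in U}\pm z_i\Big\|^2&\ge|U|d/4&&\text{for all sets $U$ with $|U|\le j_0$ and all signs.}\label{eq:rip}
\end{align}
Indeed, Lemma~\ref{lem:unif}(i) bounds the left side of \eqref{eq:gram} by $CnL^4$, while $\lambda\sigma^2=nL^6$. For \eqref{eq:rip}, a chi-squared variable with $d$ degrees of freedom is below $d/4$ with probability at most $\exp(-0.3d)$, and there are at most $2(2N)^{j_0}\le2\exp(d/4)$ signed sets. Fix covariates with these two properties.

Give the simulation one vector $Z_0\sim\Nor(\theta,I_d/\lambda)$, independent of all other variables given $\theta$. The simulation maintains a pair $(Z,\Omega)$, starting from $(Z_0,\lambda I_d)$. To open a type II row $i$, it takes a fresh standard normal variable $\xi$ and sets
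\[
G_i=z_i\tp Z+(\sigma^2-z_i\tp\Omega^{-1}z_i)^{1/2}\xi,\qquad
\Omega'=\Omega-z_iz_i\tp/\sigma^2,\qquad
\Omega'Z'=\Omega Z-z_iG_i/\sigma^2 .
\]
It then replaces $(Z,\Omega)$ by $(Z',\Omega')$. By \eqref{eq:gram}, $\Omega'$ is positive definite, so the square root is real.

Suppose that $Z\sim\Nor(\theta,\Omega^{-1})$ given $\theta$ and the history of the procedure in Step 3. That history determines $i$ and $\Omega$. Then $G_i\sim\Nor(z_i\tp\theta,\sigma^2)$ and $\mathrm{cov}(\Omega Z,G_i)=z_i$. It follows that $\Omega'Z'$ is independent of $G_i$ and has law $\Nor(\Omega'\theta,\Omega')$. So $Z'\sim\Nor(\theta,\Omega'^{-1})$ given $\theta$ and the extended history. By induction, the $G_i$ produced in this way have exactly the required conditional laws, although the rows are chosen adaptively.

\medskip\noindent\emph{Step 5: the signs $B_i$ cannot be told from fair signs.}
Condition on the public variables, on $Z_0$, and on all auxiliary randomness of the scheme and the simulation. These have the same joint law under both hypotheses, and given them $\theta\sim\Nor\{Z_0/2,I_d/(2\lambda)\}$. Let $\Psi$ be the indicator that the simulation finishes and $F$ occurs. It is now a function of the signs $B_i$, computed by reading at most $m$ of them adaptively. Write its multilinear expansion as
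\[
\Psi(B)=\sum_U\Psi_U\prod_{i\in U}B_i,\qquad|\Psi_U|\le1,
\]
where $U$ ranges over sets of type I rows. Its mean is $\Psi_\emptyset$ under hypothesis 0. Under hypothesis 1 it is $\E_\theta\Psi(\mu)$, where $\mu=(\mu_i)$ and $\E_\theta$ refers to the conditional law of $\theta$. Let $\Psi_j(\mu)$ be the part of $\Psi(\mu)$ of degree $j$. We must show that $\sum_{j\ge1}\E_\theta\Psi_j(\mu)\to0$.

We first bound the high degrees. For complex $u$,
\[
\Psi(u\mu)=\E_{\rm fair}\Big\{\Psi(B)\prod_{i\text{ read}}(1+u\mu_iB_i)\Big\},
\]
where the signs on the right are fair. This is a change of measure for real $u\in[-1,1]$, and both sides are polynomials in $u$. When a new sign is read, the conditional mean of $|1+u\mu_iB_i|^2$ is $1+|u|^2\mu_i^2$. By the Cauchy--Schwarz inequality,
\[
|\Psi(u\mu)|\le(1+4\bar\mu^2)^{m/2}\le\exp(2m\bar\mu^2)\qquad(|u|=2).
\]
Cauchy's estimate gives $|\Psi_j(\mu)|\le2^{-j}\exp(2m\bar\mu^2)$ for every $\theta$. By \eqref{eq:info},
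\[
\sum_{j>j_0}|\Psi_j(\mu)|\le2^{-j_0}\exp(CpL^{-9})\to0 .
\]

For the low degrees, let $|U|=j$ with $1\le j\le j_0$. Expand each cosine in $\prod_{i\in U}\mu_i$ into complex exponentials, and use the characteristic function of $\theta$. By \eqref{eq:rip} and $\omega^2d/\lambda=L^2$,
\[
\Big|\E_\theta\prod_{i\in U}\mu_i\Big|\le\max_{\pm}\exp\Big(-\frac{\omega^2}{4\lambda}\Big\|\sum_{i\in U}\pm z_i\Big\|^2\Big)\le\exp(-jL^2/16).
\]
There are at most $N^j$ such sets. So the degrees $1,\dots,j_0$ contribute at most $\sum_{j\ge1}\{N\exp(-L^2/16)\}^j\to0$. Both bounds are uniform in the variables on which we conditioned. This proves (P2) when $\Delta_K>n^{-1/2}$.

\medskip\noindent\emph{The remaining case.}
If $\Delta_K\le n^{-1/2}$, then $\delta=L^{-12}n^{-1/2}$. Take $\theta=0$, and let $P^1_0$ be the normal model $y=\delta s+\eps$. Property (P1) is clear. Use Steps 2 and 3 with $c_0=0$, so that all rows are of type II. Let $G_i$ have mean $0$ or $\delta s_i$ according to the hypothesis. The halted simulation reads at most $nL^3$ of the $G_i$. By the chain rule, the Kullback--Leibler divergence between its two laws is at most $nL^3\delta^2/(2\sigma^2)=L^{-17}/2$. Pinsker's inequality gives (P2). \hfill$\square$

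\end{document}
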